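\documentclass[10pt,journal,a4paper,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{AS}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\tran}{^{\mathrm{T}}}

\begin{document}

\title{A Short Convergence Proof for Inexact Gradient Descent with Triggered Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranaweera, Weeraddana, Dharmawansa, and Fischione proved that a peer-to-peer gradient method, with bounded gradient errors and locally triggered averaging, converges to a neighborhood of the minimizer. We prove their theorem by one induction. All local copies lie in a common convex sublevel set, which each accepted step shrinks and which averaging cannot leave. There is no need to classify the inner loops or to study transitions between them. The same argument admits a wider range of the trigger parameter and gives the optimal limiting bounds on the objective error and on the distance to the minimizer. The original distance bound contains an extra factor that makes it false for some parameters. We prove the corrected bound, and also the printed one for all parameters for which it is true.
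\end{abstract}

\begin{IEEEkeywords}
Distributed optimization, inexact gradients, sublevel sets
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} peers minimize a sum of functions by exchanging distorted gradients, their copies of the decision variable drift apart. Exact averaging removes the drift, but it is costly. Ranaweera \emph{et al.}~\cite{RWDF} proposed to average only when a local test fails. Their main theorem \cite[Prop.~1]{RWDF} bounds the limiting objective error, gradient norm, and distance to the minimizer at each peer.

The proof in~\cite{RWDF}, which is the only one we know of, assigns each inner loop to one of two states according to its length. One lemma treats each state, and a third shows by contradiction that the first state must give way to the second. The estimates for consecutive runs of states are then joined together.

For a single sequence of iterates, inexact gradient descent is classical~\cite{Polyak}; see~\cite{BCS} for a survey. With absolute errors of size $\delta$ and strong convexity constant $\mu$, the limiting objective error is at most $\delta^2/(2\mu)$, and this is sharp \cite[\S2.1]{SKP}. Ajalloeian and Stich \cite[\S4]{AS} cover absolute and relative errors by one condition, and show that the relative part need not be small compared with the inverse condition number. These results do not involve drifting copies or averaging.

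In this paper, we replace the analysis by states with a single invariant, namely that all copies belong to one shrinking convex set. The drift estimate and the way the test bounds the relative error come from~\cite{RWDF}. The descent computation is standard \cite{RWDF,SKP,AS}, and the idea of using one condition for both kinds of error is taken from~\cite{AS}. We combine the two errors by a maximum instead of a sum, which keeps the limiting bound sharp. Everything is derived from the textbook inequalities~\eqref{eq:sandwich}. The complete proof consists of \S\ref{subsec:error}, a short induction in \S\ref{subsec:conv}, and Appendices~\ref{app:drift} and~\ref{app:step}.

\section{Problem Formulation}
Peers $i\in\cN=\{1,\ldots,N\}$ seek to
\begin{equation}\label{eq:problem}
\mbox{minimize}\quad f(\bx)=\textstyle\sum_{i=1}^N f_i(\bx),\qquad \bx\in\R^n.
\end{equation}
Norms are Euclidean, and the assumptions are those of~\cite{RWDF}.

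\begin{assumption}\label{as:f}
Each $f_i$ is $\ell_i$-strongly convex, $\ell_i>0$, and has an $L_i$-Lipschitz gradient.
\end{assumption}

Put $L=\sum_iL_i$, $\mu=\sum_i\ell_i$, and $\ell=\min_i\ell_i$, so that $\ell\le\mu\le L$. Then $f$ is $\mu$-strongly convex and $L$-smooth. Hence \cite[Ch.~5]{Beck}, for all $\bx,\bv\in\R^n$,
\begin{equation}\label{eq:sandwich}
\tfrac{\mu}{2}\|\bv\|^2\le f(\bx+\bv)-f(\bx)-\nabla f(\bx)\tran\bv\le\tfrac{L}{2}\|\bv\|^2.
\end{equation}
Let $\bx^\star$ be the minimizer and $F=f-f(\bx^\star)$. Minimizing over $\bv$ the two bounds on $f(\bx+\bv)$ in \eqref{eq:sandwich}, and applying the lower bound at $\bx^\star$, give respectively
\begin{gather}
2\mu F(\bx)\le\|\nabla f(\bx)\|^2\le 2LF(\bx),\label{eq:PL}\\
\mu\|\bx-\bx^\star\|^2\le 2F(\bx).\label{eq:growth}
\end{gather}

Peer $i$ holds a copy $\bx_i$ of the decision variable.

\begin{assumption}\label{as:err}
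In every exchange, peer $i$ obtains $\nabla f_j(\bx_j)+\beps_{ij}$ for each $j\in\cN$, where the errors are arbitrary subject to $\|\beps_{ij}\|\le\epsilon$.
\end{assumption}

With $\bet_i=\sum_j\beps_{ij}$ and a step size $\gamma\in(0,1/L]$, a \emph{step} is the simultaneous update
\begin{equation}\label{eq:step}
\bx_i\gets\bx_i-\gamma\bh_i,\qquad \bh_i=\textstyle\sum_{j}\nabla f_j(\bx_j)+\bet_i .
\end{equation}
We set $\delta=\epsilon N$, or $\delta=\epsilon(N-1)$ if each peer knows its own gradient exactly ($\beps_{ii}=\boldsymbol 0$). The proof uses only that $\|\bet_i\|\le\delta\le\epsilon N$.

\section{Proof Development}
We first find an error bound that every accepted step obeys.

\subsection{Error Characteristics of \eqref{eq:step}}\label{subsec:error}
Suppose $k$ steps have been taken from a state in which all copies agree. As shown in Appendix~\ref{app:drift}, the next exchange satisfies
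\begin{equation}\label{eq:drift}
\|\nabla f(\bx_i)-\bh_i\|\le(2k+1)\delta .
\end{equation}
The local test of~\cite{RWDF}, with parameter $r\in(0,1)$ and with denominators cleared, is
\begin{equation}\label{eq:test}
(2k+1)\epsilon N\le r\|\bh_i\| .
\end{equation}
A step is \emph{accepted} if $k=0$ or if \eqref{eq:test} holds for all $i$. Let $e$ be the left side of \eqref{eq:drift}. In the first case $e\le\delta$, and in the second $e\le r\|\bh_i\|\le r\|\nabla f(\bx_i)\|+re$. Thus, with $\bar r=r/(1-r)$, every accepted step satisfies
\begin{equation}\label{eq:key}
\|\nabla f(\bx_i)-\bh_i\|\le\max\{\delta,\ \bar r\|\nabla f(\bx_i)\|\},\quad i\in\cN .
\end{equation}

\subsection{Algorithm and Its Convergence Analysis}\label{subsec:conv}
Algorithm~\ref{alg} is \cite[Alg.~1]{RWDF} written as a single loop. There, a step is computed before it is tested, and a failed step is undone unless it is the first since the last synchronization. Here, such a step is simply not taken. The counter $t$ is the global iteration index of~\cite{RWDF}, and the resulting sequences are the same.

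\begin{algorithm}[ht]
\caption{The method of \cite{RWDF}}\label{alg}
\begin{algorithmic}[1]
\Require $\bx_i=\bx^{(0)}$ for all $i\in\cN$, $t=0$, $k=0$
\Loop
\State form all $\bh_i$; $\mathtt{pass}\gets$ [\eqref{eq:test} holds for all $i$]
\If{$\mathtt{pass}$ or $k=0$}
\State take the step \eqref{eq:step}; $t\gets t+1$, $k\gets k+1$\label{line:step}
\EndIf
\If{not $\mathtt{pass}$}
\State replace all copies by $\frac1N\sum_j\bx_j$; $k\gets0$\label{line:avg}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Of any two consecutive rounds of the loop, at least one takes a step, so $t\to\infty$. We write $\bx_i^{(t)}$ for any value held by peer $i$ while the counter equals $t$, whether before or after averaging.

\begin{prop}\label{prop}
Let \textbf{AS}~\ref{as:f} and \textbf{AS}~\ref{as:err} hold, $\gamma\in(0,1/L]$, and $r\in(0,1/2)$. Put $q=1-\gamma\mu(1-\bar r^2)$. Then $0\le q<1$ and, for all $i\in\cN$ and $t\ge0$,
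\begin{equation}\label{eq:rate}
F\big(\bx_i^{(t)}\big)\le\delta^2/(2\mu)+q^tF\big(\bx^{(0)}\big).
\end{equation}
Consequently,
\begin{enumerate}
\item $\limsup_{t\to\infty}\big(f(\bx_i^{(t)})-f(\bx^\star)\big)\le\delta^2/(2\mu)$,
\item $\limsup_{t\to\infty}\|\nabla f(\bx_i^{(t)})\|\le\delta\sqrt{L/\mu}$,
\item $\limsup_{t\to\infty}\|\bx_i^{(t)}-\bx^\star\|\le\delta/\mu$.
\end{enumerate}
\end{prop}

Since $\gamma\mu\le1$ and $\bar r<1$, we indeed have $0\le1-\gamma\mu\le q<1$. The proof uses the convex sets
\[
\cS(u)=\{\bx:\ F(\bx)\le\delta^2/(2\mu)+u\},\qquad u\ge0,
\]
and one fact about a single step, proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem}
If $\bx\in\cS(u)$ and $\|\nabla f(\bx)-\bh\|\le\max\{\delta,\bar r\|\nabla f(\bx)\|\}$, then $\bx-\gamma\bh\in\cS(qu)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop}]
We claim that all copies lie in $\cS\big(q^tF(\bx^{(0)})\big)$ throughout the run. This holds at the start. Line~\ref{line:step} preserves it by \eqref{eq:key} and Lemma~\ref{lem}. Line~\ref{line:avg} preserves it because the set is convex. This proves \eqref{eq:rate}, and hence Part~1. Parts~2 and~3 follow by \eqref{eq:PL} and \eqref{eq:growth}.
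\end{proof}

By convexity, the same bounds hold for the mean of the copies at every $t$.

Let us now compare with the statement of \cite[Prop.~1]{RWDF}. It assumes $0<r<\sqrt\ell/(\sqrt L+\sqrt\ell)$, so that $r<1/2$ and $D=\ell-L\bar r^2>0$. Its bounds on the three upper limits are
\begin{equation}\label{eq:old}
\frac{\epsilon^2N^2}{2D},\qquad \epsilon N\sqrt{\frac{L}{D}},\qquad \epsilon N\sqrt{\frac{L}{\ell D}} .
\end{equation}
As $\delta\le\epsilon N$ and $D\le\ell\le\mu$, Parts~1 and~2 imply the first two. Also, $\mu(1-\bar r^2)\ge D$, so $q$ is at most the rate $1-\gamma D$ obtained in~\cite{RWDF}.

Part~3 implies the distance bound $\epsilon N/\sqrt{\ell D}$. This is what the first bound in \eqref{eq:old} yields by $\ell$-strong convexity, and it is the corrected form of the third. The printed form has an extra factor $\sqrt L$. It follows from Part~3 whenever
\begin{equation}\label{eq:cond}
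\delta/\mu\le\epsilon N\sqrt{L/(\ell D)},
\end{equation}
and in particular whenever $L\ge1$. The next section shows that it is false for every choice of constants violating \eqref{eq:cond}.

\section{Numerical Example}
We adapt the usual example of a quadratic with a constant error, cf.\ \cite[Remark~2.1]{SKP}, which can be solved exactly. Let $f_i(\bx)=\ell_i\|\bx\|^2/2$. This satisfies \textbf{AS}~\ref{as:f} for any $L_i\ge\ell_i$, and $\bx^\star=\boldsymbol0$. Fix a unit vector $\bv$, and let every error that is allowed to be nonzero equal $\epsilon\bv$, so that $\bet_i=\delta\bv$. The copies then always agree, and
\[
\bx_i^{(t+1)}=(1-\gamma\mu)\bx_i^{(t)}-\gamma\delta\bv\ \longrightarrow\ -(\delta/\mu)\bv .
\]
Hence Parts~1 and~3 hold with equality, and so does Part~2 if $L=\mu$. In particular, no distance bound below $\delta/\mu$ is valid.

For instance, take $N=2$, $\ell_i=L_i=0.01$, $\epsilon=1$, $\beps_{ii}=\boldsymbol0$, and $r=1/3<1/(\sqrt2+1)$. Then $\delta=1$, $\mu=L=0.02$, and $D=0.005$. The distance to $\bx^\star$ tends to $50$, whereas the third expression in \eqref{eq:old} equals $40$.

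\section{Conclusion}
The convergence theorem of~\cite{RWDF} follows from an error bound shared by all accepted steps and from the convexity of sublevel sets. The order in which steps and averagings occur plays no role in the induction. Any $r\in(0,1/2)$ may be used, without knowledge of the strong convexity constants, and the worst-case limiting objective error and distance do not depend on this choice.

\appendix
\subsection{Derivation of \eqref{eq:drift}}\label{app:drift}
The sum of gradients in \eqref{eq:step} is the same for all peers. A step therefore changes $\bx_i-\bx_j$ by $-\gamma(\bet_i-\bet_j)$, and $\|\bx_i-\bx_j\|\le2\gamma\delta k$ after $k$ steps. Since $\gamma L\le1$,
\begin{align*}
\|\nabla f(\bx_i)-\bh_i\|
&\le\textstyle\sum_j\|\nabla f_j(\bx_i)-\nabla f_j(\bx_j)\|+\|\bet_i\|\\
&\le 2\gamma L\delta k+\delta\le(2k+1)\delta .
\end{align*}

\subsection{Proof of Lemma~\ref{lem}}\label{app:step}
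Write $\bg=\nabla f(\bx)$ and $B=\delta^2/(2\mu)$. By \eqref{eq:sandwich} and $\gamma L\le1$,
\begin{align*}
F(\bx-\gamma\bh)&\le F(\bx)-\gamma\bg\tran\bh+\tfrac\gamma2\|\bh\|^2\\
&=F(\bx)-\tfrac\gamma2\big(\|\bg\|^2-\|\bg-\bh\|^2\big)\\
&\le F(\bx)-\tfrac\gamma2\min\big\{\|\bg\|^2-\delta^2,\ (1-\bar r^2)\|\bg\|^2\big\}\\
&\le\max\big\{(1-\gamma\mu)F(\bx)+\gamma\mu B,\ qF(\bx)\big\}\\
&\le B+qu .
\end{align*}
The third line uses the hypothesis on $\bh$. The fourth uses $\|\bg\|^2\ge2\mu F(\bx)$ from \eqref{eq:PL}. The last uses $F(\bx)\le B+u$ and $0\le1-\gamma\mu\le q<1$.\hfill$\square$

\subsection{Further Consequences}
The other convergence statements of~\cite{RWDF} also follow from Proposition~\ref{prop}. Nothing in this part is needed for its proof.

\emph{Transition between states.} Let $D>0$ and $\epsilon>0$. If \eqref{eq:test} holds at peer $i$, then \eqref{eq:drift} gives $(1-r)\|\bh_i\|\le\|\nabla f(\bx_i)\|$, and so $\epsilon N\le r\|\bh_i\|\le\bar r\|\nabla f(\bx_i)\|$. Since $\bar r\sqrt{L/\mu}<1$, Part~2 rules this out for large $t$. Eventually, therefore, every round of the loop consists of a step with $k=0$ followed by averaging. Thus the transition asserted in \cite[Lemma~3]{RWDF} occurs, and it is eventually permanent. In particular, only finitely many steps are rejected, and none is when $\epsilon=0$. For $D>0$, the three upper limits are thus unchanged even if the overwritten trial points of \cite[Alg.~1]{RWDF} are counted as iterates.

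\emph{General graphs.} In \cite[Prop.~2]{RWDF}, a gradient that is not received is counted as an error, all errors are assumed to be bounded by a constant $\tau$, and exact averages are computed over a spanning tree. This is Algorithm~\ref{alg} under \textbf{AS}~\ref{as:err} with $\tau$ in place of $\epsilon$. Proposition~\ref{prop} therefore gives that result too, with the same correction to its third bound.

\end{document}
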